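\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\dt}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Synthetic likelihood without a central limit theorem:\\ exactness and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian synthetic likelihood replaces the intractable distribution of a summary statistic by a normal distribution. The usual justification is a central limit theorem. However, the method is most attractive when there are many summaries, and an average of $n$ vectors of dimension $d$ can be asymptotically singular to its normal approximation once $d$ exceeds the order $n^{1/2}$. We show that the method remains asymptotically exact far beyond this point. Our main result is a Bernstein--von Mises theorem for the \emph{exact} posterior given the summaries. It allows $d=o(n)$ for independent data, and the same up to logarithmic factors for geometrically mixing data. It implies that the synthetic likelihood posterior and the exact posterior merge in total variation. Normality is replaced by a resolution condition, which smooth summaries satisfy as they stand and which any other summaries satisfy after a vanishing amount of noise is added. For independent data we prove that the range $d=o(n)$ is sharp, and we determine the noise required up to a logarithmic factor. We also describe when a cheaper working covariance matrix preserves exactness. The results are applied to hidden Markov models and to large sample covariance matrices.
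\end{abstract}

\section{Introduction}

When a model can be simulated but its likelihood cannot be evaluated, inference is often based on a vector of summary statistics. The ideal target is then the exact posterior given those summaries, also called the partial posterior. Bayesian synthetic likelihood (BSL; Wood, 2010; Price et al., 2018) approximates it by treating the summaries as normal. Frazier et al.\ (2023) showed that, for a fixed number $d$ of summaries obeying a central limit theorem, the BSL posterior is asymptotically normal and correctly calibrated.

The main reason to prefer BSL to approximate Bayesian computation (ABC) is that it copes with large $d$. This is also the setting in which normality is least credible. Even for averages of $n$ independent vectors, the normal approximation can fail completely when $d/n^{1/2}\to\infty$. A calibrated BSL posterior could then still be the wrong posterior, because the non-normal features of the summaries might carry information about the parameter. This article makes three contributions to deciding whether they do.

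The first is a Bernstein--von Mises theorem for the exact posterior given averaged summaries of growing dimension. For independent data it covers $d=o(n)$, and for geometrically mixing data it covers $d=o(n/\log^4n)$. In this range, all the information about the parameter lies in a few linear combinations of the summaries, and these are the combinations that BSL uses. The BSL posterior therefore merges with the exact posterior, and no more flexible likelihood can improve on it to first order. We assume no limit theorem for the summary vector. We require instead that it cannot be read so precisely as to reveal the contribution of a single observation. This can always be arranged by adding noise that is negligible relative to sampling variability, and smooth summaries need no added noise.

The second contribution shows that these conditions cannot be weakened in general. If $d$ is proportional to $n$, BSL can lose a non-vanishing share of the information. If $d=o(n)$, it can do so whenever the relative variance of the noise is $O(d/n)$. For independent data, a relative variance of larger order than $d\log n/n$ rules this out.

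The third contribution concerns the working covariance matrices that are used to save simulations. A single accurate matrix, held fixed as the parameter varies, still gives the exact posterior. In contrast, shrinkage can displace the posterior by order $d/n^{1/2}$ standard deviations, and the sandwich adjustment of Frazier et al.\ (2023) does not remove this displacement.

For fixed $d$, asymptotic normality of the exact posterior given a mean or another asymptotically normal statistic was proved by Clarke and Ghosh (1995) and Yuan and Clarke (2004). Li and Fearnhead (2018) and Frazier et al.\ (2018) give related results for ABC. These arguments start from a normal approximation to the law of the statistic, which is false in most of our range. Le Cam and Yang (1988) study in general when local asymptotic normality survives a reduction of the data. Work on many moment conditions, such as Donald et al.\ (2003), analyses particular estimators, and does not bound the information in the exact law of the sample moments. Non-normal surrogates for the likelihood of the summaries are proposed by Fasiolo et al.\ (2018), An et al.\ (2020) and Papamakarios et al.\ (2019), and neural methods are analysed by Frazier et al.\ (2024). We know of no earlier result that identifies the exact posterior for general summaries beyond the range of the central limit theorem.

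Our main tool is that Stein's integration by parts identity holds approximately, in Euclidean norm, long after normal approximation has failed. Its proof borrows several devices. Nested neighbourhoods are standard in Stein's method (Chen and Shao, 2004), and the use of characteristic functions follows Bolthausen (1982). For independent data we use the principle that a function of a sum which is nearly additive must be nearly linear. This comes from the information-theoretic central limit theorem (Johnson and Barron, 2004; Johnson, 2020). Dey and Terlov (2023) apply Stein's method to conditional limit theorems with conditioning variables of fixed dimension. For the dimension restrictions needed in the central limit theorem itself, see Portnoy (1986), Zhai (2018) and De and Kunisky (2026).

\section{Bayesian synthetic likelihood and the exact posterior}

Let $\Theta\subset\R^p$ be compact and convex, with the true value $\theta_0$ in its interior. The prior density $\pi$ is continuous on $\Theta$ and positive at $\theta_0$. These objects are fixed, and everything else may depend on $n$. Let $P_\theta$ be the law of the output of the simulator, including any latent variables, and write $P_0=P_{\theta_0}$. The summary statistic is
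$$
S_n=\frac1n\sum_{t=1}^nX_t\in\R^d ,
$$
where $X_t$ is typically a vector of functions of the observations near time $t$. Its mean and covariance matrix under $P_\theta$ are $b(\theta)$ and $\Sigma_n(\theta)$. We write $b_0=b(\theta_0)$ and assume that $\Sigma_0=\Sigma_n(\theta_0)$ is nonsingular.

For a non-random working covariance $\Delta_n(\theta)$, the BSL posterior is
$$
\pi_\Delta(\theta|S_n)\propto\pi(\theta)N\{S_n;b(\theta),\Delta_n(\theta)\},
$$
where $N(x;b,\Sigma)$ is the normal density. The standard choice $\Delta_n=\Sigma_n$ gives $\pi_\Sigma$, called the idealized BSL posterior by Frazier et al.\ (2023). In practice $b$ and $\Sigma_n$ are estimated by simulation. That error can be reduced by simulating more, whereas the error from assuming normality cannot. We study only the second.

The benchmark is the exact posterior $\pi_E(\theta|S_n^*)$ given
$$
S_n^*=S_n+e_n,\qquad e_n\sim N(0,\Gamma_n),\qquad \|\Sigma_0^{-1/2}\Gamma_n\Sigma_0^{-1/2}\|\to0,
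$$
where $e_n$ is independent of the simulator and $\|\cdot\|$ is the operator norm. We assume that the laws of $S_n^*$ have jointly measurable densities with respect to a common measure. The choice $\Gamma_n=0$ is allowed, and gives the partial posterior itself. For nonsingular $\Gamma_n$, $\pi_E$ is the target of noisy ABC with a Gaussian kernel and a vanishing relative tolerance (Fearnhead and Prangle, 2012). We allow for noise because an average recorded with infinite precision can hide other statistics in its low-order digits.

\section{Asymptotic behavior of the exact posterior}

We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or $d$. Expectations, variances and the symbols $o_p$ and $O_p$ refer to $P_0$ unless marked otherwise. Proofs are given in the Appendix.

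Define the standardized summaries
$$
Y=\Sigma_0^{-1/2}(S_n-b_0)=\sum_{t=1}^nx_t,\qquad x_t=n^{-1}\Sigma_0^{-1/2}(X_t-\E X_t),\qquad R=\Sigma_0^{-1/2}(S_n^*-b_0),
$$
and the standardized mean $\mu(\theta)=(n\Sigma_0)^{-1/2}\{b(\theta)-b_0\}$. Thus $\var(Y)=I$ and $\E_\theta Y=n^{1/2}\mu(\theta)$.

\subsection{Exactness of the BSL posterior}

\begin{assumption}\label{a:lan}
There are centred random vectors $\ell_1,\dots,\ell_n\in\R^p$, whose sum $L$ has a bounded covariance matrix $\mathcal I_n$, such that for each $h\in\R^p$
$$
\log\frac{\dt P_{\theta_0+h/\sqrt n}}{\dt P_0}=h\T L-\tfrac12h\T\mathcal I_nh+o_p(1).
$$
\end{assumption}

\begin{assumption}\label{a:mix}
Let $w_t=(x_t,\ell_t)\in\R^{d+p}$. There are a number $\eta=\eta_n\ge n^{-1/2}$ and an integer $B=B_n\ge1$ such that, uniformly in $t$: (i) $\|\E w_tw_t\T\|\lesssim1/n$; (ii) $\E\{\|w_t\|^41(\|w_t\|>\eta)\}\lesssim n^{-16}$; (iii) the joint law of $(w_s)_{s\le t}$ and $(w_s)_{s\ge t+B}$ is within $n^{-3}$ of the product of their laws in total variation.
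\end{assumption}

\begin{assumption}\label{a:id}
(i) The partial derivatives of $\mu$ of order at most $\kappa=\lfloor p/2\rfloor+3$ are continuous and bounded in norm by $C$ on $\Theta$; (ii) $\|\mu(\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$; (iii) for some $q\ge2$ with $q>p$, $\E_\theta|a\T(Y-\E_\theta Y)|^q\le C$ for all $\theta\in\Theta$ and all unit vectors $a$.
\end{assumption}

Say that a random vector $U$ has \emph{information at most} $J$ if there is a random vector $H$, a function of $U$, such that $\|\E HH\T\|\le J$ and $\E\nabla F(U)=\E\{F(U)H\}$ for all bounded smooth $F$ with bounded derivatives. For a smooth density, this says that the Fisher information matrix for location is at most $JI$. Put $K=2\lceil\log n\rceil+1$.

\begin{assumption}\label{a:res}
There are a number $\eps=\eps_n\in(0,1]$, an integer $n'\le n$ with $(n-n')B=o(n)$, and a $\sigma$-field $\mathcal F$ for which $w_1,\dots,w_{n'}$ are measurable, with the following property. Given $\mathcal F$, the vector $U=R-\sum_{t\le n'}x_t$ is distributed as a sum of $K$ independent vectors, each with information at most $K/\eps^2$.
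\end{assumption}

Assumption~\ref{a:lan} is local asymptotic normality for the complete data. Neither the likelihood nor the scores $\ell_t$ need to be computable. In Assumption~\ref{a:mix}, $\eta$ bounds the influence of one observation on the whole summary vector. For histograms with balanced cells, splines and trigonometric moments, $\eta^2$ is typically of order $d/n$. One can take $B=1$ for independent data and $B\asymp\log n$ under geometric $\beta$-mixing. Assumption~\ref{a:id} says that the summaries identify $\theta$ at the rate $n^{-1/2}$.

Assumption~\ref{a:res} takes the place of a central limit theorem. It says that the law of $R$ has no structure on scales finer than $\eps$, and it does not restrict the shape of that law on larger scales. Two simple conditions imply it.
\begin{itemize}
\item[(a)] \emph{Added noise.} If $\Gamma_n\ge\eps^2\Sigma_0$, it holds for any summaries. Take $n'=n$ and split the noise into $K$ independent, identically distributed parts.
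\item[(b)] \emph{Smooth summaries.} Suppose that the $w_t$ are i.i.d., and that $(n/k)^{1/2}(x_1+\dots+x_k)$ has bounded information for some $k=o(n/\log n)$. Then it holds with $\Gamma_n=0$ for every sequence $\eps\to0$. Indeed, adding $j$ independent copies of a vector divides the information bound by $j$, so we may use the last $K$ blocks of $k\lceil C\eps^2n/(kK)\rceil$ observations.
\end{itemize}
Section~\ref{s:cov} verifies the assumption for dependent data with $\Gamma_n=0$.

The influence of one observation must be small relative to the resolution. We require that
\begin{equation}\label{e:rate}
\frac{B^2\eta}{\eps^2}\to0,\qquad\text{or that the $w_t$ are i.i.d., $B=1$ and}\quad\frac{\eta^2\log n}{\eps^2}\to0 .
\end{equation}
Let $h=n^{1/2}(\theta-\theta_0)$ be the local parameter, and let $\pi_E(h|S_n^*)$ be its exact posterior density. Let $\lambda_h$ be the ratio of the densities of $S_n^*$ under $\theta_0+h/\sqrt n$ and $\theta_0$, evaluated at $S_n^*$. Define
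$$
D=\nabla\mu(\theta_0),\qquad W_n=D\T D,\qquad Z_n=D\T Y .
$$
The eigenvalues of the $p\times p$ matrix $W_n$ are bounded away from zero and infinity by Assumption~\ref{a:id}.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:lan}--\ref{a:res} and \eqref{e:rate}, $W_n^{-1/2}Z_n\Rightarrow N(0,I)$ and, for each $h$,
\begin{equation}\label{e:lan}
\log\lambda_h=h\T Z_n-\tfrac12h\T W_nh+o_p(1).
\end{equation}
Moreover,
$$
\int\left|\pi_E(h|S_n^*)-N(h;W_n^{-1}Z_n,W_n^{-1})\right|\dt h=o_p(1).
$$
\end{theorem}

The comparison with BSL needs a condition on the working covariance.

\begin{assumption}\label{a:cov}
On $\Theta$, the matrix $V(\theta)=\Sigma_0^{-1/2}\Delta_n(\theta)\Sigma_0^{-1/2}$ has eigenvalues in $[c,C]$, and its partial derivatives of order at most $\kappa$ are continuous and bounded by $C$ in operator norm.
\end{assumption}

\begin{corollary}\label{c:exact}
If the conditions of Theorem~\ref{t:main} hold and $\Delta_n=\Sigma_n$ satisfies Assumption~\ref{a:cov}, then
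\begin{equation}\label{e:merge}
\int_\Theta\left|\pi_\Sigma(\theta|S_n)-\pi_E(\theta|S_n^*)\right|\dt\theta=o_p(1).
\end{equation}
\end{corollary}

\begin{remark}
Suppose that $\eta^2\asymp d/n$. If $d=o(n/B^4)$, then $\eps=(B^2\eta)^{1/3}$ tends to zero and satisfies \eqref{e:rate}. So (a) gives exactness for $d=o(n)$ with independent data, and for $d=o(n/\log^4n)$ with geometrically mixing data. Under (b), exactness holds for $d=o(n)$ with no noise. In all cases BSL is applied to the unperturbed summaries.
\end{remark}

\begin{remark}
By \eqref{e:lan} and the convolution theorem (van der Vaart, 1998, Chapter 8), if $W_n\to W$ then no regular estimator computed from $S_n^*$ has asymptotic covariance smaller than $W^{-1}$. This includes estimators built from saddlepoint, copula or neural approximations, however many simulations are used. The summaries need not be asymptotically sufficient, so $W_n$ can be much smaller than $\mathcal I_n$.
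\end{remark}

\begin{remark}
The gap between $n^{1/2}$ and $n$ has a simple source. For a smooth bounded scalar function $G$ and independent data, Lemma~\ref{l:stein} shows that the vector $\E\{YG(Y)\}-\E\nabla G(Y)$ has norm of order at most $(d/n)^{1/2}$. A proof of normality by Stein's method needs a different test function for each of the $d$ coordinates, and the errors accumulate. Inference about $\theta$ needs the identity only along the $p$ directions of the score.
\end{remark}

\subsection{Sharpness}\label{s:sharp}

One model shows both that normality can fail in our range and that the range cannot be enlarged. The observations $(s_t,s_t',J_t,u_t)$ are i.i.d.\ with independent components. The signs $s_t,s_t'\in\{-1,1\}$ have mean $\theta\in[-1/2,1/2]$, and $\theta_0=0$. The label $J_t$ is uniform on $\{1,\dots,d\}$ and $u_t$ is uniform on $(0,1)$. For a function $v$ bounded by a constant, put $v_t=v(s_t',u_t)$ and define the cell totals $M_j=\sum_tv_t1(J_t=j)$. The $d+1$ summaries are $\bar s=n^{-1}\sum_ts_t$ and $M_1/n,\dots,M_d/n$.

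\begin{theorem}\label{t:sharp}
Let $d\to\infty$ with $d\le n$, and let $\Gamma_n=\eps^2\Sigma_0$ with $0\le\eps\to0$. In both cases below, Assumptions~\ref{a:lan}--\ref{a:id} and~\ref{a:cov} hold with $B=1$, $\eta^2\asymp d/n$ and $\Delta_n=\Sigma_n$.
\begin{itemize}
\item[(i)] Let $v$ be fixed with $\E v_t=0$, $\E v_t^2=1$ and $\E v_t^3\ne0$. If $d/n^{1/2}\to\infty$, then the total variation distance between the law of $S_n^*$ and the normal law with the same mean and covariance tends to one.
\item[(ii)] If $\eps^2=O(d/n)$, then $v=v_n$ can be chosen so that \eqref{e:merge} fails along every subsequence.
\end{itemize}
\end{theorem}

In case (i), Corollary~\ref{c:exact} still applies when $d=o(n)$ and $\eps=(d/n)^{1/6}$. The normal approximation is then as inaccurate as possible, and yet it gives the right posterior. When $d\asymp n$, case (ii) covers every vanishing noise level. Hence, for i.i.d.\ data with $\eta^2\asymp d/n$, \emph{some vanishing noise level makes BSL exact for all models satisfying our assumptions if and only if $d=o(n)$}. Within this range, case (ii) and the second condition in \eqref{e:rate} place the critical value of $\eps^2$ between $d/n$ and $d\log n/n$. The choice $\eps=0$ shows that some resolution condition is needed however slowly $d$ grows.

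\section{Working covariances and adjustments}\label{s:adj}

Estimating a full covariance matrix at every parameter value is expensive (Priddle et al., 2019). Theorem~\ref{t:main} lets us compare cheaper choices with the exact answer. Write $V_0=V(\theta_0)$, $W_\Delta=D\T V_0^{-1}D$ and $Z_\Delta=D\T V_0^{-1}Y$. Let $\tau_n\in\R^p$ have entries
$$
\tau_{nj}=\frac1{2\sqrt n}\tr\left\{V_0^{-1}\,\partial_jV(\theta_0)\,(I-V_0^{-1})\right\}.
$$
The following expansion is of the usual quasi-posterior type.

\begin{proposition}\label{p:bsl}
Suppose that Assumptions~\ref{a:mix}, \ref{a:id} and~\ref{a:cov} hold, $B^2\eta\to0$ and $\tau_n$ is bounded. Then
$$
\int(1+\|h\|^2)\left|\pi_\Delta(h|S_n)-N\{h;W_\Delta^{-1}(Z_\Delta-\tau_n),W_\Delta^{-1}\}\right|\dt h=o_p(1).
$$
\end{proposition}

If $\Delta_n$ does not depend on $\theta$, then $\tau_n=0$. If also $\|V_0-I\|\to0$, the limit is that of Theorem~\ref{t:main}. Thus the exact posterior can be recovered from the mean function and one covariance matrix that is accurate in relative operator norm.

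We also have $\tau_n=0$ when $\Delta_n(\theta)$ is the diagonal part of $\Sigma_n(\theta)$. Intermediate shrinkage behaves differently. Suppose that $p=1$ and that $n^{1/2}S_n$ consists of $d/2$ uncorrelated pairs, each with unit variances and correlation $\theta$. Shrinking the correlations to $\gamma\theta$, as in Warton (2008), gives
$$
\tau_n=-\frac{d}{2\sqrt n}\,\frac{\gamma(1-\gamma)\theta_0(1+\gamma^2\theta_0^2)}{(1-\gamma^2\theta_0^2)^2}.
$$
For $0<\gamma<1$, $\theta_0\neq0$ and $d\asymp n^{1/2}$, the bias of the posterior mean is of the same order as its standard deviation. The sandwich adjustment of Frazier et al.\ (2023) rescales the draws about their mean, so it leaves this bias in place.

\section{Examples}

\subsection{Independent data and hidden Markov models}

Let $(z_t)$ be a stationary Markov chain, some components of which may be unobserved. Suppose that its transition density $p_\theta(z,z')$, with respect to a probability measure $\nu$, lies in $[c,C]$ and has $\theta$-derivatives of order at most $\kappa+1$ bounded by $C$. Let $X_t=\phi(z_{t-l},\dots,z_t)$ with $l$ fixed, and put $\Omega=\var(X_t)$. The features $\phi$ are only assumed to be measurable.

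\begin{proposition}\label{p:hmm}
Suppose that: (i) $\|\Omega^{-1/2}(X_t-b_0)\|^2\lesssim d\lesssim n$; (ii) $n\Sigma_n(\theta)\ge c\,\Omega$ on $\Theta$; (iii) some fixed number of linear combinations of $X_t$, with bounded variances, have a mean vector $b^*$ satisfying $\|b^*(\theta)-b^*(\theta_0)\|\ge c\|\theta-\theta_0\|$. Then Assumptions~\ref{a:lan}--\ref{a:id} and~\ref{a:cov} hold with $\Delta_n=\Sigma_n$, $\eta^2\asymp d/n$ and $B\asymp\log n$. If the $z_t$ are independent and $l=0$, then one can take $B=1$ and (ii) is automatic.
\end{proposition}

Condition (iii) says that a few of the summaries already identify the parameter. One can add almost $n$ further summaries, subject only to (i) and (ii), and BSL extracts all the information in them that survives a vanishing perturbation.

\subsection{A sample covariance matrix as the summary}\label{s:cov}

With $(z_t)$ as above, suppose that we observe $y_t=\psi(z_t)+\zeta_t\in\R^r$, where $\|\psi\|^2\lesssim r$ and the $\zeta_t$ are independent $N(0,I)$ measurement errors. Take $X_t=y_ty_t\T$, so that $d=r(r+1)/2$. We identify symmetric matrices with vectors in $\R^d$ by an isometry for the Frobenius norm.

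\begin{proposition}\label{p:cov}
Suppose that condition (iii) of Proposition~\ref{p:hmm} holds. Suppose also that, for some $q\ge2$ with $q>p$, the $q$th absolute central moment of $y_t\T Ay_t$ is bounded over symmetric $A$ with $\|A\|_F=1$. If $d=o(n/\log^6n)$, or if the $z_t$ are independent and $d=o(n)$, then \eqref{e:merge} holds with $\Gamma_n=0$.
\end{proposition}

The moment condition holds, for example, if $\|\psi\|$ is bounded, or if $\psi$ has independent, centred and bounded coordinates under $\nu$. Here BSL matches the partial posterior itself for $r$ up to nearly $n^{1/2}$. By comparison, even a standard Wishart matrix is asymptotically singular to its normal approximation when $r/n^{1/3}\to\infty$ (Bubeck et al., 2016).

\section{Discussion}

For averaged summaries, the accuracy of synthetic likelihood does not rest on normality. It rests on each observation having a small influence relative to the precision at which the summaries can be read. Under that condition BSL gives the exact posterior asymptotically, with nearly as many summaries as observations. When the condition fails, the exact posterior can contain information that BSL misses.

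Our results assume a correctly specified model, a parameter of fixed dimension, and known $b(\theta)$ and $\Delta_n(\theta)$. They do not cover summaries such as extremes, which are far from averages, and flexible likelihoods may well be needed there. We do not know whether the logarithmic factors can be removed. Natural next steps are to treat count summaries without added noise and to find the exact posterior when $d$ is proportional to $n$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

An, Z., D. J. Nott and C. Drovandi (2020). Robust Bayesian synthetic likelihood via a semi-parametric approach. \emph{Statist. Comput.} 30, 543--557.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10, 1047--1050.

Bubeck, S., J. Ding, R. Eldan and M. Z. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.

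Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. \emph{Ann. Probab.} 32, 1985--2028.

Clarke, B. and J. K. Ghosh (1995). Posterior convergence given the mean. \emph{Ann. Statist.} 23, 2116--2144.

De, D. and D. Kunisky (2026). Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.

Dey, P. S. and G. Terlov (2023). Stein's method for conditional central limit theorem. \emph{Ann. Probab.} 51, 723--773.

Donald, S. G., G. W. Imbens and W. K. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} 117, 55--93.

Fasiolo, M., S. N. Wood, F. Hartig and M. V. Bravington (2018). An extended empirical saddlepoint approximation for intractable likelihoods. \emph{Electron. J. Statist.} 12, 1544--1578.

Fearnhead, P. and D. Prangle (2012). Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. \emph{J. R. Statist. Soc. B} 74, 419--474.

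Frazier, D. T., R. Kelly, C. Drovandi and D. J. Warne (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.

Frazier, D. T., G. M. Martin, C. P. Robert and J. Rousseau (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} 105, 593--607.

Frazier, D. T., D. J. Nott, C. Drovandi and R. Kohn (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. \emph{J. Amer. Statist. Assoc.} 118, 2821--2832. arXiv:1902.04827.

Halko, N., P. G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. \emph{SIAM Rev.} 53, 217--288.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. \emph{IEEE Trans. Inform. Theory} 66, 4992--5002. arXiv:1905.11913.

Johnson, O. and A. Barron (2004). Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} 129, 391--409.

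Le Cam, L. and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.

Li, W. and P. Fearnhead (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika} 105, 285--299.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Papamakarios, G., D. Sterratt and I. Murray (2019). Sequential neural likelihood. \emph{Proc. AISTATS} 22, 837--848.

Portnoy, S. (1986). On the central limit theorem in $R^p$ when $p\to\infty$. \emph{Probab. Theory Related Fields} 73, 571--583.

Price, L. F., C. C. Drovandi, A. Lee and D. J. Nott (2018). Bayesian synthetic likelihood. \emph{J. Comput. Graph. Statist.} 27, 1--11.

Priddle, J. W., S. A. Sisson, D. T. Frazier and C. Drovandi (2019). Efficient Bayesian synthetic likelihood with whitening transformations. arXiv:1909.04857.

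Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.} 23, 948--965.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Warton, D. I. (2008). Penalized normal likelihood and ridge regularization of correlation and covariance matrices. \emph{J. Amer. Statist. Assoc.} 103, 340--349.

Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. \emph{Nature} 466, 1102--1104.

Yuan, A. and B. Clarke (2004). Asymptotic normality of the posterior given a statistic. \emph{Canad. J. Statist.} 32, 119--137.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.

\endgroup

\appendix
\section{Proofs and Lemmas}

Either condition in \eqref{e:rate} implies that $B^2\eta\to0$ and $B\eta/\eps\to0$. We use the Sobolev inequality in the following form: for a sufficiently smooth random function $F$ on $\Theta$,
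\begin{equation}\label{e:sob}
\E\sup_\Theta|F|^2\lesssim\sum_{|\alpha|\le\lfloor p/2\rfloor+1}\int_\Theta\E|\partial^\alpha F(\theta)|^2\dt\theta .
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By passing to subsequences, we may assume that bounded sequences of fixed dimension converge. Lemma~\ref{l:indep}(i) and the Cram\'er--Wold device show that any fixed number of linear functionals of $(Y,L)$, with coefficients of bounded norm, are jointly asymptotically normal. In particular $W_n^{-1/2}Z_n\Rightarrow N(0,I)$. Let $\Lambda_h$ be the likelihood ratio in Assumption~\ref{a:lan}. Its limit law is lognormal with mean one. Hence $\E\Lambda_h\to1$, the sequence $\Lambda_h$ is uniformly integrable, and $P_{\theta_0+h/\sqrt n}$ is contiguous to $P_0$.

\medskip\noindent\textbf{Step 1: splitting the score.}
We first show that
\begin{equation}\label{e:D}
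\|D-\E(YL\T)\|\to0 .
\end{equation}
Fix $h$ and a sequence of unit vectors $a\in\R^d$. By Le Cam's third lemma, under $P_{\theta_0+h/\sqrt n}$ the variable $a\T Y$ is asymptotically normal with mean $\lim a\T\E(YL\T)h$. By Assumption~\ref{a:id}, its exact mean is $a\T Dh+o(1)$ and its variance is bounded. The means therefore converge to the mean of the limit. Since $a$ and $h$ are arbitrary, \eqref{e:D} follows.

Let $m=n'-B+1$ and $(Y_1,L_1)=\sum_{t\le m}w_t$. Since $(n-m)B=o(n)$, Lemma~\ref{l:mom} shows that the covariance matrix of $(Y-Y_1,L-L_1)$ tends to zero in operator norm. So the regression coefficient $D_1=\var(Y_1)^{-1}\E(Y_1L_1\T)$ satisfies $\|D_1-D\|\to0$. Put $T=h\T(L_1-D_1\T Y_1)$. Then $T$ is uncorrelated with $Y_1$, and
$$
\sigma_n^2:=\var(T)=h\T(\mathcal I_n-W_n)h+o(1).
$$
Also $D\T R=Z_n+o_p(1)$, because $\|\var(R-Y)\|\to0$. Consequently
\begin{equation}\label{e:split}
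\log\Lambda_h=T+h\T D\T R-\tfrac12h\T\mathcal I_nh+o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 2: the likelihood of the summaries.}
We have $\lambda_h\ge\E(\Lambda_h|R)$ and $\E\lambda_h\le1$. Hence $\E|\lambda_h-\E(\Lambda_h|R)|\to0$, and $\lambda_h$ is uniformly integrable. By Lemma~\ref{l:indep}(ii) and L\'evy's continuity theorem, the bounded Lipschitz distance between the conditional law of $T$ given $R$ and $N(0,\sigma_n^2)$ tends to zero in probability. For fixed $M$, the functions $x\mapsto\min(M,e^{x+z})$ are bounded and Lipschitz, uniformly in $z$. So \eqref{e:split} gives
$$
\E\{\min(M,\Lambda_h)|R\}=\int\min\left\{M,\exp\left(\sigma_nx+h\T D\T R-\tfrac12h\T\mathcal I_nh\right)\right\}N(x;0,1)\,\dt x+o_p(1).
$$
Let $M\to\infty$, using uniform integrability on the left and tightness of $D\T R$ on the right. We obtain
$$
\lambda_h=\bar\lambda_h+o_p(1),\qquad\bar\lambda_h:=\exp\left(h\T D\T R-\tfrac12h\T W_nh\right),
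$$
which proves \eqref{e:lan}.

\medskip\noindent\textbf{Step 3: the posterior.}
Let $E_A$ be the event $\sup_\Theta\|\nabla\mu(\theta)\T R\|\le A$. By \eqref{e:sob} and Assumption~\ref{a:id}(i), $P_0(E_A^c)\lesssim A^{-2}$. On $E_A$ we have $\bar\lambda_h\le\exp(A\|h\|-c\|h\|^2)$. Step 2 therefore gives $\E(|\lambda_h-\bar\lambda_h|1_{E_A})\to0$ for each $h$. By dominated convergence, for each $M$,
\begin{equation}\label{e:local}
\E\Big\{1_{E_A}\int_{\|h\|\le M}|\lambda_h-\bar\lambda_h|\,\dt h\Big\}\to0 .
\end{equation}

For the tails, fix $\theta=\theta_0+h/\sqrt n\in\Theta$ with $h\neq0$, and let $a=\mu(\theta)/\|\mu(\theta)\|$. On $E_A$, convexity of $\Theta$ gives $\mu(\theta)\T R\le A\|\theta-\theta_0\|$, so $a\T R\le A/c$ by Assumption~\ref{a:id}(ii). Under $P_\theta$, the variable $a\T R$ has mean at least $c\|h\|$ and a bounded $q$th central moment. For $\|h\|\ge2A/c^2$ it follows that
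$$
\E(1_{E_A}\lambda_h)\le P_\theta(E_A)\lesssim\|h\|^{-q}.
$$
This is integrable at infinity because $q>p$. Combine this bound with \eqref{e:local} and the continuity and boundedness of $\pi$, and let first $n$, then $M$, then $A$ tend to infinity. With $\pi=0$ outside $\Theta$, we obtain
$$
\int\left|\pi(\theta_0+h/\sqrt n)\lambda_h-\pi(\theta_0)\bar\lambda_h\right|\dt h=o_p(1).
$$
Since $\int\bar\lambda_h\dt h\ge c$, we may normalize both functions. Finally, replacing $D\T R$ by $Z_n$ changes the normal density by $o_p(1)$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:exact}]
For $\Delta_n=\Sigma_n$ we have $V_0=I$ and $\tau_n=0$. Theorem~\ref{t:main} and Proposition~\ref{p:bsl} then give the same normal approximation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
The density of one observation relative to $\theta=0$ is $(1+\theta s_t)(1+\theta s_t')$. In both cases $\E v_t=0$ and $\E v_t^2\asymp1$, so $\Omega$ is diagonal with entries $1,\E v_t^2/d,\dots,\E v_t^2/d$. The assumptions now follow from Proposition~\ref{p:hmm}, with $s_t$ as the identifying summary. Write $R=(R_0,R_1,\dots,R_d)$ and $N=n/d\ge1$.

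(i) For $j\ge1$ we have $R_j=N^{-1/2}M_j+\eps\zeta_j$, with independent standard normal $\zeta_j$. The statistic $F=\sum_{j\ge1}R_j^3$ has mean $dN^{-1/2}\E v_t^3$. Deleting one observation changes one $R_j$ by $O(N^{-1/2})$, and the $R_j$ have bounded fourth moments after the deletion. The mean square change in $F$ is therefore $O(1/N)$. Deleting one $\zeta_j$ gives a mean square change of $O(1)$. By the Efron--Stein inequality, $\var(F)\lesssim n/N+d\lesssim d$. Under the matching normal law, $F$ has mean zero and variance $O(d)$. Since $dN^{-1/2}/d^{1/2}=d/n^{1/2}\to\infty$, Chebyshev's inequality separates the two laws.

(ii) Let $\alpha=(d/n)^{1/2}/4$. Use $u_t$ to generate $k_t\in\{-1,0,1\}$ with
$$
\text{pr}(k_t=\pm1\,|\,s_t')=\tfrac14\mp\tfrac12\alpha s_t',
$$
and put $v_t=k_t+\alpha s_t'$. Then $\E(v_t|s_t')=0$ and $\E(v_t^2|s_t')=1/2-\alpha^2$. The cell totals are independent of $\bar s$, and their means and covariances do not depend on $\theta$. So $\pi_\Sigma$ is the BSL posterior based on $\bar s$ alone.

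We show that the perturbed totals $M_j^*$ are nevertheless informative. The noise $M_j^*-M_j$ has variance $\omega^2\le\eps^2N=O(1)$. Let $F=d^{-1/2}\sum_j\sin(2\pi M_j^*)$. The integers $k_t$ do not affect $F$, so changing one observation changes $F$ by at most $4\pi\alpha d^{-1/2}=\pi n^{-1/2}$. Changing one noise variable changes it by at most $2d^{-1/2}$. Hence $\var_\theta(F)\le C$ for all $\theta$. Further,
$$
\E_\theta F=d^{1/2}e^{-2\pi^2\omega^2}\,\mathrm{Im}(\chi^n),\qquad\chi=1+\frac{\cos(2\pi\alpha)-1+i\theta\sin(2\pi\alpha)}d .
$$
Here $1-\pi^2/(8n)\le|\chi|\le1$. For $\theta=h/\sqrt n$ with $h\ge0$ bounded,
$$
n\arg\chi=\{1+o(1)\}\,n^{1/2}h\sin(2\pi\alpha)/d ,
$$
and $4\alpha\le\sin(2\pi\alpha)\le2\pi\alpha$. So there are constants $c$ and $C$ such that, for each fixed $H$ and all large $n$, $ch\le\E_\theta F\le Ch$ for $0\le h\le H+1$. Let $Q_H$ be the law of $(M_j^*)_{j\le d}$ when $h$ is uniform on $[H,H+1]$. By Chebyshev's inequality we can fix $H$ so that the total variation distance between $Q_0$ and $Q_H$ is at least $1/2$ for all large $n$.

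By independence, $\lambda_h=\lambda_h^0\lambda_h^1$, where the factors are the likelihood ratios of $R_0$ and of $(M_j^*)_{j\le d}$. The likelihood ratio of $\bar s$ differs from $\exp(hR_0-h^2/2)$ by a quantity whose supremum over $[0,H+1]$ tends to zero in mean. This follows from a Taylor expansion and the sub-Gaussian tails of $n^{1/2}\bar s$ and $R_0$. Taking conditional expectations given $R_0$ yields the same approximation for $\lambda_h^0$. The synthetic likelihood ratio has this approximation too, uniformly in probability, and $\pi_\Sigma(h|S_n)$ is bounded below in probability on $[0,H+1]$.

If \eqref{e:merge} held along a subsequence, there would therefore be random $c_n>0$ with $\int_0^{H+1}|\lambda_h^1/c_n-1|\dt h=o_p(1)$. It would follow that
$$
\frac{\dt Q_H}{\dt Q_0}=\frac{\int_H^{H+1}\lambda^1_h\,\dt h}{\int_0^1\lambda_h^1\,\dt h}\to1
$$
in $P_0$-probability, and in $Q_0$-probability by contiguity. The distance between $Q_0$ and $Q_H$ would then tend to zero, a contradiction.
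\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bsl}]
Up to a constant, the synthetic log-likelihood is
$$
-\tfrac12F_1(\theta)-\tfrac12F_2(\theta)+n^{1/2}F_3(\theta)-\tfrac n2\,\mu\T V^{-1}\mu,
$$
where
$$
F_1=\log\det V+\tr V^{-1},\qquad F_2=Y\T V^{-1}Y-\tr V^{-1},\qquad F_3=\mu\T V^{-1}Y .
$$
The derivatives of $V^{-1}$ of order at most $\kappa$ are bounded. We have $\nabla F_1(\theta_0)=2n^{1/2}\tau_n$, and $\sup_\Theta\|\nabla^2F_1\|\lesssim d=o(n)$ by Lemma~\ref{l:mom}. Each derivative of $F_2$ is a centred quadratic form in $Y$ with a bounded matrix. Lemma~\ref{l:mom} and \eqref{e:sob} thus give $\sup_\Theta\|\nabla F_2\|=o_p(n^{1/2})$. By \eqref{e:sob} again, the first two derivatives of $F_3$ are $O_p(1)$ uniformly on $\Theta$, and $\nabla F_3(\theta_0)=Z_\Delta$.

The synthetic log-likelihood ratio between $\theta_0+h/\sqrt n$ and $\theta_0$ is therefore
$$
h\T(Z_\Delta-\tau_n)-\tfrac12h\T W_\Delta h+o_p(1),
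$$
uniformly on compact sets. By Assumption~\ref{a:id}(ii), for large $n$ it is at most $O_p(1)\|h\|-c\|h\|^2$ on the whole parameter space. The result follows by dominated convergence and normalization.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hmm}]
We may take $c<1$. Let $\mathcal K_\theta$ be the transition operator on bounded functions, and let $\Pi_\theta$ be integration against the stationary law. The bound $p_\theta\ge c$ gives $\|(\mathcal K_\theta-\Pi_\theta)^k\|\le2(1-c)^k$. The eigenvalue one is thus simple and uniformly isolated, so $\Pi_\theta$ has bounded derivatives of order at most $\kappa+1$. By Leibniz's rule, those of $\mathcal K_\theta^k-\Pi_\theta=(\mathcal K_\theta-\Pi_\theta)^k$ are $O(\beta_k)$, where $\beta_k=(1+k)^{\kappa+1}(1-c)^k$.

Apply these operators to $p_\theta(\cdot,z')$. The density of a window $(z_{t-l},\dots,z_t)$ with respect to $\nu^{l+1}$ is bounded above and below, and has bounded derivatives. For two disjoint windows at lag $k$, the joint density minus the product of the marginal densities is $O(\beta_k)$, as are its derivatives. Overlapping windows lie within one window of bounded length. By the Cauchy--Schwarz inequality, the derivatives of $\Omega^{-1/2}b(\theta)$ are bounded. Likewise $\Omega^{-1/2}\cov_\theta(X_t,X_{t+k})\Omega^{-1/2}$ and its derivatives are $O(\beta_k)$ in operator norm. Summing over $k$ and using (ii) shows that $c\,\Omega\le n\Sigma_n(\theta)\le C\Omega$, and gives Assumptions~\ref{a:id}(i) and~\ref{a:cov}. Assumption~\ref{a:id}(ii) follows from (iii), since $\|\mu(\theta)\|$ is the maximum of $a\T\{b(\theta)-b_0\}$ over $na\T\Sigma_0a\le1$.

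The vectors $\ell_t=n^{-1/2}\nabla\log p_{\theta_0}(z_{t-1},z_t)$ are martingale differences of norm $O(n^{-1/2})$. A Taylor expansion and the law of large numbers give Assumption~\ref{a:lan}. The bounds above and (i) give Assumption~\ref{a:mix}. For centred, geometrically $\rho$-mixing variables $\xi_t$, the Rosenthal inequality of Shao (1995) states that
$$
\E\Big|\sum_{t\le n}\xi_t\Big|^q\lesssim\big(n\max_t\E\xi_t^2\big)^{q/2}+n\max_t\E|\xi_t|^q .
$$
Applied under $P_\theta$ to $\xi_t=a\T(x_t-\E_\theta x_t)$, it gives Assumption~\ref{a:id}(iii). In the independent case with $l=0$, $n\Sigma_n(\theta)=\var_\theta(X_t)\ge(c/C)\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cov}]
The chain $(z_t,\zeta_t)$ has transition density $p_\theta$ with respect to $\nu\otimes N(0,I)$. Conditioning on the path of $(z_t)$ gives $n\Sigma_n(\theta)\ge2I$ and $\Omega\ge2I$, while $\Omega\le CI$ by hypothesis. The preceding proof used condition (i) only for Assumptions~\ref{a:mix}(ii) and~\ref{a:id}(iii). The first holds with $\eta=C(r+\log n)/\sqrt n$ by chi-squared tail bounds. The second follows from the moment hypothesis and the same Rosenthal inequality.

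Our growth conditions say that $B^3\eta\to0$. Choose $\delta$ with $B\delta\to0$ and $B^2\eta/\delta\to0$. Put $k=\lfloor\delta n/K\rfloor$ and $n'=n-kK$, and note that $k/r\to\infty$. Let $\mathcal F$ be generated by all the $z_t$ and by $\zeta_1,\dots,\zeta_{n'}$. Given $\mathcal F$, the sums of the $x_t$ over the last $K$ blocks of length $k$ are independent. By Lemma~\ref{l:wish} and $n\Sigma_0\le CI$, each has information at most $Cn/k$. So Assumption~\ref{a:res} holds with $\eps^2=c\delta$, and Corollary~\ref{c:exact} applies.
\end{proof}

\subsection{Lemmas}

Let $w_t'$ be the centred version of $w_t1(\|w_t\|\le\eta)$. Then $\|w_t'\|\le2\eta$, the $w_t'$ satisfy Assumption~\ref{a:mix}(i) and (iii), and
\begin{equation}\label{e:trunc}
\sum_{t=1}^n\big(\E\|w_t-w_t'\|^4\big)^{1/4}\lesssim n^{-3}.
\end{equation}

\begin{lemma}\label{l:mom}
Suppose that Assumption~\ref{a:mix} holds and $B^2\eta\to0$. Then the sum of any $k$ of the $w_t$ has a covariance matrix of norm $O(kB/n)$. Moreover $d=o(n)$, and $\var(Y\T AY)=o(n)$ uniformly over symmetric $A$ with $\|A\|\le1$.
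\end{lemma}

\begin{proof}
By \eqref{e:trunc}, it is enough to work with the truncated vectors. For a unit vector $a$, the covariance of $a\T w_s$ and $a\T w_t$ is $O(1/n)$ always, and is $O(n^{-3}\eta^2)$ if $|s-t|\ge B$. This proves the first claim. Similarly $|\E x_s\T x_t|$ is $O(\eta^2)$ always and $O(n^{-3}\eta^2)$ if $|s-t|\ge B$. Hence $d\lesssim nB\eta^2=o(n)$.

For the last claim, expand in cumulants:
$$
\var(Y\T AY)=2\tr\{(A\var Y)^2\}+\sum_{t_1,\dots,t_4}\ \sum_{i,j,k,l}A_{ij}A_{kl}\,\mathrm{cum}(x_{t_1i},x_{t_2j},x_{t_3k},x_{t_4l}).
$$
The first term is $O(d)$. For fixed $t_1,\dots,t_4$, the inner sum is $\E(x_{t_1}\T Ax_{t_2}\,x_{t_3}\T Ax_{t_4})$ minus three expectations of the same form, in which two of the vectors come from an independent copy of the process. All four integrands are $O(\eta^4)$. If the ordered times have a gap of at least $B$, making the two sides independent changes the inner sum by $O(n^{-3}\eta^4)$ and makes the cumulants vanish. There are $O(nB^3)$ other quadruples. The total is $O(d+nB^3\eta^4)=o(n)$.
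\end{proof}

Call a smooth complex function $G$ \emph{$\eps$-regular} if $|G|\le1$ and
$$
\sup_y\|\nabla^kG(y)\|_F\le(2k/\eps^2)^{k/2},\qquad1\le k\le K .
$$
The use of the Frobenius norm here is what keeps the dimension out of our bounds.

\begin{lemma}\label{l:smooth}
Let $U$ be a sum of $K$ independent vectors, each with information at most $K/\eps^2$. If $f$ is smooth with compact support and $|f|\le1$, then $G(y)=\E f(y+U)$ is $\eps$-regular.
\end{lemma}

\begin{proof}
The vectors $H$ associated with the summands are independent, and they are centred, as we see by taking $F=1$. Form $k$ disjoint groups of $\lfloor K/k\rfloor\ge K/(2k)$ summands, and let $\bar H_j$ be the average of the vectors $H$ in group $j$. Then $\|\E\bar H_j\bar H_j\T\|\le2k/\eps^2$. Integrating by parts once in each group gives
$$
\nabla^kG(y)=\E\{f(y+U)\,\bar H_1\otimes\dots\otimes\bar H_k\}.
$$
By independence, the second moment operator of this tensor product is the tensor product of the second moment matrices. So for any tensor $A$ with $\|A\|_F=1$,
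$$
|\langle A,\nabla^kG(y)\rangle|^2\le\E|\langle A,\bar H_1\otimes\dots\otimes\bar H_k\rangle|^2\le(2k/\eps^2)^k.\qedhere
$$
\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{l:stein}
Suppose that Assumption~\ref{a:mix} holds and $\eps\le1$. Let $\Xi=\sum_{t\le m}w_t$, where $n/2\le m\le n$, and let
$$
\mathcal E=\sup_G\left\|\E\{\Xi\,G(\Xi)\}-\var(\Xi)\,\E\nabla G(\Xi)\right\|,
$$
the supremum being over $\eps$-regular $G$.
\begin{itemize}
\item[(i)] If $B\eta/\eps\to0$, then $\mathcal E\lesssim B^2\eta/\eps^2$.
\item[(ii)] If the $w_t$ are i.i.d.\ and $\eta^2\log n/\eps^2\to0$, then $\mathcal E\lesssim\eta/\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $n$ we have $\eps\ge\eta\ge n^{-1/2}$. Hence $\|\nabla G\|\lesssim n^{1/2}$ and $\|\nabla^2G\|_F\lesssim n$, and trivially $\|\var(\Xi)\|\lesssim n$. By \eqref{e:trunc}, truncation changes $\mathcal E$ by $O(1/n)$. After doubling $\eta$ we may therefore assume that $\|w_t\|\le\eta$. Fix a real unit vector $a$ and put $\rho_t=a\T w_t$, so that $|\rho_t|\le\eta$ and $\E\rho_t^2\lesssim1/n$. We must bound
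\begin{equation}\label{e:target}
\sum_{t\le m}\left[\E\{\rho_tG(\Xi)\}-\E(\rho_t\Xi)\T\E\nabla G(\Xi)\right].
\end{equation}

(i) Fix $t$, let $\delta=4B\eta$, and define the near and outer sums
$$
N=\sum_{|s-t|<B}w_s,\qquad O=\sum_{|s-t|\ge2B}w_s ,
$$
with $s\le m$. Then $\|N\|\le\delta$, $\|\Xi-O\|\le\delta$ and $\|\E NN\T\|\lesssim B^2/n$. Three applications of Assumption~\ref{a:mix}(iii) show that an interval of the process, and everything at distance at least $B$ from it, have a joint law within $3n^{-3}$ of the product law. This applies to the pair $\rho_t$ and $\Xi-N$, and to the pair $(\rho_t,N)$ and $O$.

In particular $|\E\{\rho_tG(\Xi-N)\}|\lesssim n^{-3}\eta$. Up to this error,
$$
\E\{\rho_tG(\Xi)\}=\E\{\rho_tN\T\nabla G(O)\}+\int_0^1\E\left[\rho_tN\T\{\nabla G(O+z_u)-\nabla G(O)\}\right]\dt u,
$$
where $z_u=\Xi-O-(1-u)N$ satisfies $\|z_u\|\le\delta$.

The first term differs from $\E(\rho_tN)\T\E\nabla G(O)$ by at most $Cn^{-3}\eta\delta/\eps$. We also have
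$$
\|\E\rho_tN\|\lesssim B/n,\qquad\|\E\nabla G(O)-\E\nabla G(\Xi)\|\le4\delta/\eps^2,\qquad\|\E\rho_t(\Xi-N)\|\lesssim n^{-2}\eta^2 .
$$
So the first term differs from $\E(\rho_t\Xi)\T\E\nabla G(\Xi)$ by at most $CB\delta/(n\eps^2)$.

For the second term, let $\nabla^kG(O)[N]$ denote the contraction of one index of $\nabla^kG(O)$ with $N$. Taylor's theorem gives
$$
\left|N\T\{\nabla G(O+z_u)-\nabla G(O)\}\right|\le\sum_{k=2}^{K-1}\frac{\delta^{k-1}}{(k-1)!}\,\|\nabla^kG(O)[N]\|_F+\frac{(2K)^{K/2}}{(K-1)!}\Big(\frac\delta\eps\Big)^K .
$$
The last term is at most $C/n$, because $\delta/\eps\to0$ and $K\ge\log n$. For a fixed tensor $A$ we have $\E\|A[N]\|_F^2\le\|A\|_F^2\|\E NN\T\|$. Since $N$ and $O$ are nearly independent,
$$
\E\|\nabla^kG(O)[N]\|_F^2\le(2k/\eps^2)^k\left(\|\E NN\T\|+3n^{-3}\delta^2\right)\lesssim(2k/\eps^2)^kB^2/n ,
$$
uniformly in $k$. By the Cauchy--Schwarz inequality, the second term is at most a constant times
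$$
\frac{B\delta}{n\eps^2}\sum_{k\ge2}\frac{(2k)^{k/2}}{(k-1)!}\Big(\frac\delta\eps\Big)^{k-2}+\frac\eta n\lesssim\frac{B\delta}{n\eps^2}.
$$
Summing over $t$ proves (i).

(ii) Let $g(x)=\E G(x+w_2+\dots+w_m)$, which is $\eps$-regular. Let $w$ and $\tilde w$ be independent copies of $w_1$, and put $\bar g=\E\nabla g(w)=\E\nabla G(\Xi)$. Since $\E w=0$, the quantity \eqref{e:target} equals
\begin{equation}\label{e:iid}
m\,\E\left[(a\T w)\{g(w)-g(\tilde w)-\bar g\T(w-\tilde w)\}\right].
\end{equation}
The centred tensors $\nabla^kg(w_t)-\E\nabla^kg(w)$, $t\le m$, are the projections of $\nabla^kG(\Xi)$ onto mutually orthogonal subspaces. Bessel's inequality gives
\begin{equation}\label{e:bessel}
\E\|\nabla^kg(w)-\E\nabla^kg(w)\|_F^2\le m^{-1}(2k/\eps^2)^k,\qquad1\le k\le K .
\end{equation}
This controls the derivatives of $g$ at $w$ and $\tilde w$, but not on the segment between them. We therefore use an expansion whose main terms involve only the endpoints. Let $\gamma(u)=g\{\tilde w+u(w-\tilde w)\}$ and $j_0=(K-1)/2$. The Euler--Maclaurin formula for $\int_0^1\gamma'$ reads
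$$
\gamma(1)-\gamma(0)=\frac{\gamma'(0)+\gamma'(1)}2-\sum_{j=1}^{j_0}b_j\{\gamma^{(2j)}(1)-\gamma^{(2j)}(0)\}+\mathrm{rem},
$$
where $|b_j|\le4(2\pi)^{-2j}$ and $|\mathrm{rem}|\le4(2\pi)^{-2j_0}\sup|\gamma^{(K)}|$. Here $\gamma^{(k)}$ is the contraction of $\nabla^kg$ with $k$ copies of $w-\tilde w$, and $\|w-\tilde w\|\le2\eta$. By \eqref{e:bessel}, the expression in braces in \eqref{e:iid} has $L^2$ norm at most a constant times
$$
\frac1{\sqrt n}\Big\{\frac\eta\eps+\sum_{j=1}^{j_0}\Big(\frac{4j\eta^2}{\pi^2\eps^2}\Big)^j\Big\}+\Big(\frac{2K\eta^2}{\pi^2\eps^2}\Big)^{K/2}.
$$
For large $n$, $2K\eta^2/(\pi^2\eps^2)\le e^{-2}$. The sum is then at most $C\eta^2/\eps^2$, and the last term is at most $K^{1/2}n^{-2}\eta/\eps$. The whole expression is at most $Cn^{-1/2}\eta/\eps$. Since $\E(a\T w)^2\lesssim1/n$, the Cauchy--Schwarz inequality in \eqref{e:iid} proves (ii).
\end{proof}

\begin{lemma}\label{l:indep}
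Suppose that Assumptions~\ref{a:mix} and~\ref{a:res} and \eqref{e:rate} hold. Let $m=n'-B+1$ and $\Xi=(Y_1,L_1)=\sum_{t\le m}w_t$. Let $T=a\T\Xi$ with $\|a\|\le C$, and put $\sigma_n^2=\var(T)$. For each $u\in\R$:
\begin{itemize}
\item[(i)] $\E e^{iuT}-e^{-u^2\sigma_n^2/2}\to0$, and the same holds with $(Y,L)$ in place of $\Xi$;
\item[(ii)] if $T$ is uncorrelated with $Y_1$, then $\E\big|\E(e^{iuT}|R)-e^{-u^2\sigma_n^2/2}\big|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with (ii). By duality, it is enough to show that
\begin{equation}\label{e:dual}
\E\{e^{iuT}f(R)\}-e^{-u^2\sigma_n^2/2}\,\E f(R)\to0
\end{equation}
uniformly over smooth complex $f$ with compact support and $|f|\le1$. All error terms below are uniform in $f$ and in bounded $u$.

Write $R=Y_1+Y_2+U$, where $Y_2=\sum_{m<t\le n'}x_t$ satisfies $\E\|Y_2\|\lesssim B\eta$. The variables $T$, $Y_1$ and $Y_2$ are $\mathcal F$-measurable. By Lemma~\ref{l:smooth}, $y\mapsto\E\{f(y+U)|\mathcal F\}$ is $\eps$-regular, and hence so is $G(y)=\E f(y+U)$. Dropping $Y_2$ from $R$ therefore changes $\E\{e^{iuT}f(R)\}$ by $O(B\eta/\eps)$. By Assumption~\ref{a:mix}(iii), making $U$ independent of $\Xi$ changes it by a further $O(n^{-3})$. Thus
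$$
\E\{e^{iuT}f(R)\}=\varphi(u)+o(1),\qquad\varphi(u):=\E\{e^{iuT}G(Y_1)\}.
$$

The $k$th derivative of $(y,x)\mapsto G(y)e^{iux}$ has squared Frobenius norm
$$
\sum_{j=0}^k\binom kj\|\nabla^jG\|_F^2\,u^{2(k-j)}\le(2k/\eps^2+u^2)^k .
$$
Since $(Y_1,T)$ is a bounded linear image of $\Xi$, the function $\tilde G$ defined by $\tilde G(\Xi)=G(Y_1)e^{iuT}$ is $c\eps$-regular. Lemma~\ref{l:stein} and \eqref{e:rate} give
\begin{align*}
\E\{T\tilde G(\Xi)\}&=a\T\var(\Xi)\,\E\nabla\tilde G(\Xi)+o(1)\\
&=\E(TY_1)\T\,\E\{e^{iuT}\nabla G(Y_1)\}+iu\sigma_n^2\varphi(u)+o(1).
\end{align*}
The first term in the last line is zero. So $\varphi'(u)=-u\sigma_n^2\varphi(u)+o(1)$, and integration gives $\varphi(u)=e^{-u^2\sigma_n^2/2}\varphi(0)+o(1)$. This proves \eqref{e:dual}.

For (i), repeat the last calculation with $G=1$, for which no orthogonality is needed. By Lemma~\ref{l:mom}, $a\T\{(Y,L)-\Xi\}\to0$ in $L^2$.
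\end{proof}

\begin{lemma}\label{l:wish}
Let $\mathsf Y$ be a $k\times r$ matrix of independent normal variables with unit variances and arbitrary means, and let $M=\mathsf Y\T\mathsf Y$. If $k$ is large and $r\le k/4$, then $k^{-1/2}M$ has information at most an absolute constant.
\end{lemma}

\begin{proof}
Project the columns of $\mathsf Y$ onto a subspace of dimension $k-r$ that is orthogonal to their means. This shows that $M\ge\mathsf Z\T\mathsf Z$ for a standard normal $(k-r)\times r$ matrix $\mathsf Z$. The least singular value of $\mathsf Z$ is below $x\sqrt k$ with probability at most $(Cx)^{k-2r+1}$ (Halko et al., 2011, Proposition A.3). Hence $\E\|M^{-1}\|^2\lesssim k^{-2}$.

Fix a symmetric matrix $A$. For $\tau>0$, put $Q=(M+\tau I)^{-1}$ and define the vector field $\xi(\mathsf Y)=\tfrac12k^{1/2}\,\mathsf YQA$. The derivative of $k^{-1/2}M$ along $\xi$ is $(MQA+AQM)/2$, which tends boundedly to $A$ as $\tau\to0$. We have $\|\xi\|_F^2\le k\|M^{-1}\|\|A\|_F^2$. The derivative of $\xi$ is the linear map
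$$
E\mapsto\tfrac12k^{1/2}\left(EQA-\mathsf YQE\T\mathsf YQA-\mathsf YQ\mathsf Y\T EQA\right).
$$
The maps $E\mapsto A_1EA_2$ and $E\mapsto A_1E\T A_2$ have Frobenius norm $\|A_1\|_F\|A_2\|_F$, so $\|\nabla\xi\|_F\lesssim k\|M^{-1}\|\|A\|_F$.

The Gaussian divergence of $\xi$ has second moment at most $\E\|\xi\|_F^2+\E\|\nabla\xi\|_F^2$ (Nualart, 2006, Proposition 1.3.1), and this is at most $C\|A\|_F^2$. Gaussian integration by parts, followed by $\tau\to0$, gives
$$
\left|\E\langle A,\nabla F(k^{-1/2}M)\rangle\right|\le C\|A\|_F\left\{\E F(k^{-1/2}M)^2\right\}^{1/2}
$$
for every test function $F$. The Riesz representation theorem supplies the required vector $H$.
\end{proof}

\end{document}
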